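\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{Minimax Regret for Honest Responses Under Local Differential Privacy With a Hashed Randomized Response Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized response is \emph{honest} when it equals the sensitive value. If the distribution of the data over $K$ categories is known, the probability of an honest response under $\epsilon$-local differential privacy (LDP) is maximized by restricting the response to a subset of likely categories. We ask how many honest responses must be lost, among $T$ individuals, when that subset has to be learned from the responses themselves.

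We determine this minimax regret up to absolute constants for all $T$, $K$, and $\epsilon\le\ln(K+1)$. For $\epsilon\le1$, it is of order
\[
\min\left\{T,\ \frac{\sqrt{T\ln K}}{\epsilon}+\min\left\{\frac{\sqrt{KT}}{\epsilon},\ \left(\frac{T}{\epsilon}\right)^{3/5}\right\}\right\}.
\]
At a fixed privacy level, the regret is therefore of order $T^{3/5}$, with no logarithmic factor, for every $K$ between $T^{1/5}$ and $\exp(T^{1/5})$. The lower bound covers all sequentially interactive protocols. The upper bound uses a mechanism that hashes the excluded categories into the selected subset. For a fixed distribution, we show that the total regret can be kept bounded when the two largest probabilities have ratio at most $e^{\epsilon}$, while the entire distribution is estimated at the parametric rate. Otherwise, the optimal regret is of order $\ln T$.

\textbf{Keywords:} Local differential privacy, randomized response, adaptive subset selection, minimax regret, hashing
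\end{abstract}

\section{Introduction}\label{sec:intro}

Privatized categorical data are often used one record at a time. A randomized survey answer may be stored in place of the true answer, or a randomized label may be passed to a learning algorithm. In such uses, the response $Y$ should agree with the sensitive value $X\sim\mathrm{Cat}(\theta)$ as often as the following constraint permits.

\begin{defn}[Local differential privacy]
A mechanism with transition probabilities $g(z|x)$ is $\epsilon$-LDP if $g(z|x)\le e^{\epsilon}g(z|x')$ for all inputs $x,x'$ and all outputs $z$.
\end{defn}

The mechanism that maximizes $\Prob(Y=X)$ depends on $\theta$. When individuals arrive one after another, the aggregator can adjust the mechanism as it learns. \citet{AY} do this with their randomly restricted randomized response (RRRR), which favors a subset of categories chosen from the past responses. One of their criteria for the subset is $\Prob(Y=X)$, the \emph{probability of honest response}. They prove that exact posterior sampling selects the best subset with long-run frequency $1$, and they compare this property to sublinear regret.

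This raises a quantitative question. Compared with an aggregator who knows $\theta$, how many honest responses must be lost by one who does not? The difficulty is that each response has two purposes. It should be honest, and it is also the only source of information about $\theta$. When many categories are likely, the most honest mechanisms are much less informative than those designed for estimation.

\paragraph{Contribution:} We answer the question with a mechanism and two sets of matching bounds.
\begin{itemize}
\item \textbf{A hashed randomized response mechanism:} The \emph{hashed restricted randomized response} (HRRR) outputs only elements of a subset $S$. With the best $S$, it is the most honest $\epsilon$-LDP mechanism. Nevertheless, it yields an unbiased estimator of every component of $\theta$ whenever $|S|\ge2$.

\item \textbf{The minimax regret:} For all $T\ge1$, $K\ge2$, and $0<\epsilon\le\ln(K+1)$, the minimax number of lost honest responses is, up to absolute constants,
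\[
\min\left\{T,\ \frac{\sqrt{dT}}{1-e^{-\epsilon}}\right\},\qquad
d=e^{\epsilon}\ln(e+Ke^{-\epsilon})+\min\left\{K,\ \big((e^{\epsilon}-1)^4T\big)^{1/5}\right\}.
\]
The lower bound remains valid if individuals may attach arbitrary side messages within their privacy budget. Our protocol uses no side messages.

\item \textbf{The regret at a fixed distribution:} Let $\theta_{(1)}\ge\theta_{(2)}$ be the two largest probabilities. A single protocol has bounded regret whenever $\theta_{(1)}\le e^{\epsilon}\theta_{(2)}$, and regret $\mathcal{O}(\ln T)$ otherwise. Without side messages, the logarithm is necessary.
\end{itemize}

\paragraph{Outline:} Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:problem} defines the regret. Section \ref{sec:mech} introduces HRRR, and Section \ref{sec:select} explains how its subset is selected. The main theorems are stated in Section \ref{sec:theory}, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

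\section{Related Literature}\label{sec:lit}

For known $\theta$, \citet{G21} showed that $\Prob(Y=X)$ is maximized by RRTop-$k$ with a suitable $k$. This mechanism applies randomized response to the $k$ most probable categories and lets everyone else answer uniformly among them. Its value is our benchmark. The same authors learn the prior from earlier randomized labels in a multi-stage procedure, which they evaluate empirically. RRTop-$k$ treats all excluded categories alike, so its responses cannot show which of them was excluded by mistake.

RRRR \citep{AY} avoids this problem by occasionally outputting an excluded category. Its main purpose is estimation, and its guarantee of $o(T)$ suboptimal selections is relative to the best RRRR mechanism. That guarantee has no rate and assumes distinct probabilities and a unique best subset. We compare with the best of all $\epsilon$-LDP mechanisms, obtain sharp rates, and make no assumption on $\theta$. HRRR combines the restriction used in these two papers with the random hashing used in LDP frequency oracles \citep{BS,W17}.

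The closest quantitative results on learning a local mechanism assume a trusted curator. For bounded regression losses, \citet{G23} choose the mechanism from a centrally private histogram and obtain an excess loss of $\mathcal{O}(\sqrt{K/T})$ per label. \citet{LD} estimate the label distribution on a separate subsample. \citet{KK} find the minimax excess squared error of a local mechanism learned from centrally private training data. In these works, the mechanism being optimized does not produce the data from which it is learned. That feedback is the source of the exponent $3/5$ here. We know of no earlier regret rate for our setting.

Our problem is an instance of partial monitoring. For a fixed finite game, the regret exponent is $0$, $1/2$, $2/3$, or $1$ \citep{B14}, while other exponents occur with infinitely many outcomes \citep{L22}. These classifications do not give the joint dependence on $T$, $K$, and $\epsilon$. We borrow from \citet{AB} the idea of removing logarithms with a confidence bonus that depends on the ratio of the horizon to the sample size. Bounded regret is known to occur in structured bandits when the optimal action is informative enough \citep{LM}.

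Lower bounds under LDP usually combine a contraction inequality with Assouad's or Fano's method \citep{DJW,AZ}. \citet{GI} sharpen the contraction when the total variation of the mechanism is also constrained. In a similar spirit, we use the Doeblin coefficient of the mechanism. The additional step is to show that this coefficient also controls the loss of honesty.

\section{Problem definition and general framework}\label{sec:problem}

Let $\Delta$ be the set of probability vectors on $[K]=\{1,\dots,K\}$, and let $X_1,X_2,\ldots$ be i.i.d.\ from $\mathrm{Cat}(\theta)$ with $\theta\in\Delta$. In a \emph{protocol}, the aggregator chooses at time $t$ an $\epsilon$-LDP mechanism $g_t$ as a function of its random seed and the earlier outputs. Individual $t$ applies $g_t$ to $X_t$ and releases $Y_t\in[K]$. In a \emph{protocol with side messages}, the output of $g_t$ is a pair $(Y_t,W_t)$, where $W_t$ lies in an arbitrary finite set. The pair as a whole must be $\epsilon$-LDP.

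Throughout, we write
\[
\Gamma:=e^{\epsilon},\qquad\gamma:=e^{\epsilon}-1.
\]
For $\theta\in\mathbb{R}^K$ and a nonempty $S\subseteq[K]$, let $\theta(S):=\sum_{i\in S}\theta_i$ and
\[
u(\theta,S):=\frac{\theta(S)}{\gamma+|S|},\qquad\lambda(\theta):=\max_{S\ne\emptyset}u(\theta,S).
\]
By \citet[Theorem 3]{G21}, the largest value of $\Prob_\theta(Y=X)$ over all $\epsilon$-LDP mechanisms is $\Gamma\lambda(\theta)$. The \emph{regret} of a protocol is
\[
R_T(\theta):=T\,\Gamma\lambda(\theta)-\sum_{t=1}^T\Prob_\theta(Y_t=X_t).
\]
The rates are expressed through
\begin{equation}\label{eq:d}
L:=\ln\left(e+\frac K\Gamma\right),\quad\nu:=(\gamma^4T)^{1/5},\quad d:=\Gamma L+\min\{K,\nu\},\quad\delta:=\frac1\gamma\sqrt{\frac dT}.
\end{equation}
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only absolute constants.

\section{Constructing honest and informative response mechanisms}\label{sec:mech}

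\subsection{The hashed restricted randomized response (HRRR) mechanism}

If the output is restricted to $S$, an individual with $X\notin S$ cannot respond honestly. Her response can therefore be used for learning at no cost. HRRR assigns to each excluded category a public representative in $S$, and the individual responds as if she held that representative. Algorithm \ref{alg:hrrr} gives the steps, which are repeated independently for each individual. The coin $B$ alternates between measuring the excluded categories separately and measuring their total probability.

\begin{algorithm}[ht]
\caption{HRRR}\label{alg:hrrr}
\KwIn{A subset $S\subseteq[K]$ of size $k\ge1$, a sensitive value $X\in[K]$}
The aggregator draws $B\sim\mathrm{Bernoulli}(1/2)$ and $J\sim\mathrm{Uniform}(S)$, and sets $h(x)=x$ for $x\in S$.

\eIf{$B=0$}{It draws $h(x)\sim\mathrm{Uniform}(S)$ independently for all $x\notin S$.}{It sets $h(x)=J$ for all $x\notin S$.}

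The individual receives $h$ and releases $Y=y\in S$ with probability $\dfrac{1+\gamma\,\I(y=h(X))}{\gamma+k}$.
\end{algorithm}

\subsection{Unbiased estimation}

For $k\ge2$, put $c_k:=(\gamma+k)/\gamma$ and $\phi(y):=\frac{2c_kk}{k-1}\left(\I(Y=y)-\frac1k\right)$. Define $Z\in\mathbb{R}^K$ by
\begin{equation}\label{eq:Z}
Z_i:=\begin{cases}\I(B=0)\,\phi(h(i)),&i\notin S,\\[2pt]
c_k\I(Y=i)-\gamma^{-1}-\I(B=1)\,\phi(J)/k,&i\in S.\end{cases}
\end{equation}

\begin{prop}\label{prop:hrrr}
For every realization of $h$, HRRR is $\epsilon$-LDP and has $\Prob_\theta(Y=X)=\Gamma u(\theta,S)$. If $k\ge2$, then for all $i\in[K]$,
\[
\E Z_i=\theta_i,\qquad|Z_i|\le2c_k,\qquad\E Z_i^2\le\frac{11c_k^2}{k}+2c_k\theta_i.
\]
\end{prop}

The proof is in Appendix \ref{app:mech}. A \emph{block} is a group of consecutive individuals who use HRRR with the same $S$. The \emph{estimate} from a block is the average of their vectors $Z$.

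\begin{ex}
Let $\epsilon=\ln2$ and $\theta=(0.4,0.3,0.2,0.1)$. Standard randomized response is honest with probability $2/5$. The optimum is $7/15$, attained at $S=\{1,2\}$. With this $S$, the four possible maps $h$ make $3\Prob(Y=1\mid h)-1$ equal to $\theta_1$, $\theta_1+\theta_3$, $\theta_1+\theta_4$, and $\theta_1+\theta_3+\theta_4$. Each of the four mechanisms is optimal, and together they identify $\theta$.
\end{ex}

\section{Adaptive subset selection}\label{sec:select}

Our minimax protocol has two stages, and it ends as soon as $T$ individuals have responded. We describe it for $\Gamma\delta\le1$. For $\Gamma\delta>1$, the trivial bound $R_T\le T$ already has the optimal order, so any protocol will do.

\subsection{Screening}

An optimal subset contains only categories with $\theta_i\ge\lambda(\theta)$, and there are at most $1/\lambda(\theta)$ of them. Algorithm \ref{alg:screen} finds the order of magnitude of $\lambda(\theta)$ and returns a candidate set of a corresponding size.

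\begin{algorithm}[ht]
\caption{Screening}\label{alg:screen}
Set $k_0=\min\{K,\lceil\Gamma\rceil\}$.

\For{$r=0,1,\ldots$}{
Set $\ell_r=2^{-r}/\Gamma$ and $n_r=\lceil T(\delta/\ell_r)^{3/2}\rceil$.

Run a block of length $n_r$ with $S=[k_0]$, and call its estimate $\hat\theta^r$.

\If{$\lambda(\hat\theta^r)\ge\ell_r$}{\Return the set $C$ of indices of the $N=\min\{K,\lceil16/\ell_r\rceil\}$ largest entries of $\hat\theta^r$.}
}
\end{algorithm}

\subsection{Optimistic selection among subsets of limited size}

Large subsets give noisy estimates, so the second stage limits their size. Let $\bar k$ be the smallest power of two with
\[
\bar k\ge\max\left\{2,\ \min\{N,\nu^2/N\}\right\}.
\]
Let $\mathcal{S}_2$ consist of the subsets of $C$ with one or two elements. For $k=4,8,\dots,\bar k$, let $\mathcal{S}_k:=\{S\subseteq C:k/2<|S|\le k\}$. These classes are nonempty, since $\bar k<2N$. Each class has the bonus
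\[
b_k(n):=\frac{\pi_k}{\gamma}\sqrt{\frac{D_k}{n}}\left(\frac Tn\right)^{1/4},\qquad D_k:=k\ln\frac{2eN}{k},
\]
where $\pi_2:=\Gamma^{1/4}$ and $\pi_k:=1$ for $k\ge4$. Algorithm \ref{alg:select} selects the class with the best optimistic value. A singleton gives no information, so it is used only when it is clearly better than every pair.

\begin{algorithm}[ht]
\caption{Subset selection}\label{alg:select}
For each $k=2,4,\dots,\bar k$, run a block of length $\lceil D_k\rceil$ with any $S\in\mathcal{S}_k$ such that $|S|\ge2$.

\While{individuals remain}{
Let $\hat\theta^{(k)}$ and $n^{(k)}$ be the estimate and the length of the latest block of class $k$.

Choose $k$ maximizing $I_k:=\max_{S\in\mathcal{S}_k}u(\hat\theta^{(k)},S)+b_k(n^{(k)})$.

Choose $S$ maximizing $u(\hat\theta^{(k)},S)$ among the sets in $\mathcal{S}_k$ with $|S|\ge2$.

\eIf{$k=2$ \textup{and} $u(\hat\theta^{(2)},\{i\})>u(\hat\theta^{(2)},S)+2b_2(n^{(2)})$ \textup{for some} $i\in C$}{Use $\{i\}$ for all remaining individuals.}{Run a block of length $2n^{(k)}$ with $S$.}
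}
\end{algorithm}

Every maximization over subsets reduces to sorting an estimate and computing its partial sums.

\section{Theoretical analysis}\label{sec:theory}

We first consider the worst case over $\theta$, and then a fixed $\theta$ as $T\to\infty$.

\subsection{The minimax regret}

\begin{thm}\label{thm:upper}
Let $T\ge1$, $K\ge2$, and $0<\epsilon\le\ln(K+1)$, and let $d$ be as in \eqref{eq:d}. The protocol of Section \ref{sec:select} satisfies
\[
\sup_{\theta\in\Delta}R_T(\theta)\lesssim\min\left\{T,\ \frac{\sqrt{dT}}{1-e^{-\epsilon}}\right\}.
\]
\end{thm}

\begin{thm}\label{thm:lower}
In the same range of parameters, every protocol, with or without side messages, satisfies
\[
\sup_{\theta\in\Delta}R_T(\theta)\gtrsim\min\left\{T,\ \frac{\sqrt{dT}}{1-e^{-\epsilon}}\right\}.
\]
\end{thm}

The proofs are in Appendices \ref{app:upper} and \ref{app:lower}. Table \ref{tab:rates} lists the resulting regimes.

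\begin{table}[ht]
\centering
\caption{Order of the minimax regret for $\epsilon=1$}\label{tab:rates}
\begin{tabular}{cccc}
\toprule
$K\le T^{1/5}$&$T^{1/5}\le K\le\exp(T^{1/5})$&$\exp(T^{1/5})\le K\le\exp(T)$&$K\ge\exp(T)$\\\midrule
$\sqrt{KT}$&$T^{3/5}$&$\sqrt{T\ln K}$&$T$\\\bottomrule
\end{tabular}
\end{table}

The exponent $3/5$ has the following informal explanation. Fix $\epsilon$, and suppose that $k$ categories have probabilities near $1/k$. A subset of size about $k$ lets us learn them to accuracy $\sqrt{k/T}$, which is then the loss per individual. Halving the subset doubles the information, but it costs about $k^{-2}$ per individual. The two quantities meet at $k=T^{1/5}$, where the total loss is $T^{3/5}$. For larger $k$, it pays to use a subset smaller than the optimal one.

\subsection{The regret at a fixed distribution}

For a fixed $\theta$, a simpler protocol suffices, and it does not need to know $T$. Call a time \emph{informative} if its subset has at least two elements. Let $\hat\theta_n$ be the average of $Z$ over the first $n$ informative times, and put $\Lambda:=2c_K$.

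The \emph{greedy protocol} starts with $S_1=[K]$. At a time $t\ge2$ preceded by $n$ informative times, it finds the best singleton $\{i\}$ and the best set $S$ with $|S|\ge2$ according to $u(\hat\theta_n,\cdot)$. It runs HRRR with $\{i\}$ if
\[
u(\hat\theta_n,\{i\})>u(\hat\theta_n,S)+2\Lambda\sqrt{6\ln t/n},
\]
and with $S$ otherwise.

\begin{thm}\label{thm:fixed}
Fix $K\ge2$, $\epsilon>0$, and $\theta\in\Delta$.
\begin{enumerate}
\item[(i)] If $\theta_{(1)}\le e^{\epsilon}\theta_{(2)}$, the greedy protocol has $\sup_TR_T(\theta)<\infty$. Its estimate of $\theta$ after $T$ individuals has mean squared error $\mathcal{O}(1/T)$.
\item[(ii)] If $\theta_{(1)}>e^{\epsilon}\theta_{(2)}$, the greedy protocol has $R_T(\theta)=\mathcal{O}(\ln T)$.
\item[(iii)] Suppose that a protocol without side messages has regret $\mathcal{O}(T^a)$ at every distribution, for some $a<1$. If $\theta_{(1)}>e^{\epsilon}\theta_{(2)}$, then $\liminf_TR_T(\theta)/\ln T>0$.
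\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:fixed}. For comparison, the transition probabilities of RRRR are bounded away from zero \citep[Lemma 2]{AY}. By Lemma \ref{lem:gap} below, any rule for selecting its subset therefore has linear regret against our benchmark whenever some $\theta_i<\lambda(\theta)$.

\section{Conclusion}\label{sec:concl}

We have determined how many honest responses it costs to learn the best randomized response from its own outputs. At a fixed distribution without a dominant category, the total cost is finite, because some optimal mechanism also identifies $\theta$. In the worst case, honesty limits the speed of learning, and this produces the regime $T^{3/5}$.

Several questions remain. We have not determined the minimax rate for $\epsilon>\ln(K+1)$, where standard randomized response is already honest more than half of the time. Our constants are not optimized, and Theorems \ref{thm:upper} and \ref{thm:fixed} use different protocols. It would be useful to know whether posterior sampling, combined with HRRR and a limit on the subset size, achieves both guarantees.

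\begin{thebibliography}{99}
\bibitem[Asoodeh and Zhang(2024)]{AZ} S.~Asoodeh and H.~Zhang. Contraction of locally differentially private mechanisms. \emph{IEEE Journal on Selected Areas in Information Theory}, 2024.
\bibitem[Audibert and Bubeck(2009)]{AB} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem[Ayd{\i}n and Y{\i}ld{\i}r{\i}m(2024)]{AY} S.~Ayd{\i}n and S.~Y{\i}ld{\i}r{\i}m. Bayesian frequency estimation under local differential privacy with an adaptive randomized response mechanism. arXiv:2405.07020, 2024.
\bibitem[Bart\'ok et al.(2014)]{B14} G.~Bart\'ok, D.~Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 2014.
\bibitem[Bassily and Smith(2015)]{BS} R.~Bassily and A.~Smith. Local, private, efficient protocols for succinct histograms. \emph{STOC}, 2015.
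\bibitem[Boucheron et al.(2013)]{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Duchi et al.(2018)]{DJW} J.~Duchi, M.~Jordan, and M.~Wainwright. Minimax optimal procedures for locally private estimation. \emph{Journal of the American Statistical Association}, 2018.
\bibitem[Ghazi et al.(2021)]{G21} B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi, and C.~Zhang. Deep learning with label differential privacy. \emph{NeurIPS}, 2021.
\bibitem[Ghazi et al.(2023)]{G23} B.~Ghazi, P.~Kamath, R.~Kumar, E.~Leeman, P.~Manurangsi, A.~Varadarajan, and C.~Zhang. Regression with label differential privacy. \emph{ICLR}, 2023.
\bibitem[Ghazi and Issa(2023)]{GI} E.~Ghazi and I.~Issa. Total variation meets differential privacy. arXiv:2311.01553, 2023.
\bibitem[Kumar and Kargaran(2026)]{KK} M.~Kumar and S.~Kargaran. Optimal private learning and prediction from representations. arXiv:2612.17990, 2026.
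\bibitem[Lattimore(2022)]{L22} T.~Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. \emph{COLT}, 2022.
\bibitem[Lattimore and Munos(2014)]{LM} T.~Lattimore and R.~Munos. Bounded regret for finite-armed structured bandits. \emph{NeurIPS}, 2014.
\bibitem[Liu and Ding(2026)]{LD} H.~Liu and Y.~Ding. BlockRR: a unified framework of RR-type algorithms for label differential privacy. arXiv:2602.03277, 2026.
\bibitem[Wang et al.(2017)]{W17} T.~Wang, J.~Blocki, N.~Li, and S.~Jha. Locally differentially private protocols for frequency estimation. \emph{USENIX Security}, 2017.
\end{thebibliography}

\appendix
\section{Proofs}

When $\theta$ is the true distribution, we abbreviate $u(S)=u(\theta,S)$ and $\lambda=\lambda(\theta)$. Note that $0<\lambda\le1/\Gamma$. Let $\lambda_C$ be the maximum of $u(S)$ over $S\subseteq C$, and let $\lambda_{C,k}$ be the maximum under the further constraint $|S|\le k$.

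\subsection{Proofs about HRRR and optimal subsets}\label{app:mech}

\begin{proof}[Proof of Proposition \ref{prop:hrrr}]
Given $h$, every $y\in S$ has probability $1/(\gamma+k)$ or $\Gamma/(\gamma+k)$, which proves privacy. The response is honest with probability $\Gamma/(\gamma+k)$ if $X\in S$, and with probability zero otherwise.

Write $c=c_k$. We have $\Prob(Y=y\mid h)=(1+\gamma\theta(h^{-1}(y)))/(\gamma+k)$ for $y\in S$. Averaging over $h$ and $J$ gives
\begin{align*}
\Prob(Y=h(i)\mid B=0)&=\frac1k+\frac{k-1}{ck}\,\theta_i&&(i\notin S),\\
\Prob(Y=J\mid B=1)&=\frac1k+\frac{k-1}{ck}\,\theta(S^c),\\
c\,\Prob(Y=i)&=\frac1\gamma+\theta_i+\frac{\theta(S^c)}{k}&&(i\in S).
\end{align*}
These identities imply $\E Z_i=\theta_i$. The bound $|Z_i|\le2c$ holds because $\phi$ takes the values $2c$ and $-2c/(k-1)$, and $1/\gamma\le c/k$.

For $i\notin S$, we get $\E Z_i^2\le2c^2(1/k+\theta_i/c)+2c^2/(k-1)^2\le6c^2/k+2c\theta_i$. For $i\in S$, we have $|Z_i|\le c\,\I(Y=i)+3c/k$ and $\Prob(Y=i)\le1/k+\theta_i/c$. Hence $\E Z_i^2\le2c^2/k+2c\theta_i+18c^2/k^2$, and $k\ge2$ completes the proof.
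\end{proof}

\begin{lem}\label{lem:sets}
Let $\theta\in\Delta$, and let $C\subseteq[K]$ have at least two elements.
\begin{enumerate}
\item[(i)] We have $\sum_i(\theta_i-\lambda)_+=\gamma\lambda$. The maximizers of $u$ are the sets $S$ with $\{i:\theta_i>\lambda\}\subseteq S\subseteq\{i:\theta_i\ge\lambda\}$.
\item[(ii)] For every integer $k\ge1$, $\lambda_C-\lambda_{C,k}\le\gamma\lambda/k$.
\item[(iii)] For $i\in C$, $\lambda_C-u(\{i\})\le(\gamma+2)\max_{j\in C\setminus\{i\}}\big(u(\{i,j\})-u(\{i\})\big)_+$.
\end{enumerate}
\end{lem}

\begin{proof}
For every real $v$,
\begin{equation}\label{eq:uv}
u(S)-v=\frac{\sum_{j\in S}(\theta_j-v)-\gamma v}{\gamma+|S|}.
\end{equation}
With $v=\lambda$, this shows that $\max_S\sum_{j\in S}(\theta_j-\lambda)=\gamma\lambda>0$, with the same maximizers as $u$. This proves (i).

If a maximizer within $C$ has more than $k$ elements, its $k$ most probable elements have total probability at least $k\lambda_C$. Thus $\lambda_{C,k}\ge k\lambda_C/(\gamma+k)$, which gives (ii).

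For (iii), take $v=u(\{i\})$, so that $\theta_i-v=\gamma v\ge0$. Then \eqref{eq:uv} gives $u(S)-v\le\max_{j\in C\setminus\{i\}}(\theta_j-v)_+$ for all $S\subseteq C$. It also gives $\theta_j-v=(\gamma+2)(u(\{i,j\})-v)$.
\end{proof}

\subsection{Proof of the upper bound}\label{app:upper}

In this subsection, $\gamma\le K$ and $\Gamma\delta\le1$. By Proposition \ref{prop:hrrr},
\begin{equation}\label{eq:reg}
R_T(\theta)=\Gamma\,\E\sum_{t=1}^T(\lambda-u(S_t)).
\end{equation}
Since $\Gamma T\delta=\sqrt{dT}/(1-e^{-\epsilon})$, we must show that the expected sum is $\lesssim T\delta$.

\subsubsection{The error of one block}

For a random variable $V$, write $\|V\|_{L_p}=(\E|V|^p)^{1/p}$. Let $\xi=\hat\theta-\theta$ be the error of a block of length $n$ whose subset has size $k'\ge2$. Bernstein's inequality in moment form states that the average of $n$ independent centered variables, bounded by $b$ and with variances at most $v$, has $L_p$ norm $\lesssim\sqrt{pv/n}+pb/n$ for $p\ge2$ \citep[Chapter 2]{BLM}. With Proposition \ref{prop:hrrr}, this gives
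\begin{equation}\label{eq:bern}
\|\xi_i\|_{L_p}\lesssim\sqrt{\frac pn\left(\frac{c_{k'}^2}{k'}+c_{k'}\theta_i\right)}+\frac{p\,c_{k'}}{n}.
\end{equation}

\begin{lem}\label{lem:block}
Let $C\subseteq[K]$ be a fixed set of size $N$, and suppose that $k/2\le k'\le k\le2N$. Put $D=k\ln(2eN/k)$ and
\[
\mathcal{E}:=\frac1{\gamma+k/2}\ \max_{A\subseteq C,\,|A|\le k}\ \sum_{i\in A}|\xi_i|.
\]
Then $\|\mathcal{E}\|_{L_4}\lesssim\gamma^{-1}\big(\sqrt{D/n}+D/n\big)$.
\end{lem}

\begin{proof}
Write $c=c_{k'}\ge1$. Fewer than $k$ indices have $\theta_i>1/k$, and the sum of $\sqrt{\theta_i}$ over them is at most $\sqrt k$. By \eqref{eq:bern}, the sum of $|\xi_i|$ over these indices has $L_4$ norm $\lesssim c(\sqrt{k/n}+k/n)$.

Let $C'$ contain the other indices of $C$, and take $p=4D/k\ge4$. For $A\subseteq C'$ with $|A|\le k$, H\"older's inequality gives
\[
\sum_{i\in A}|\xi_i|\le k^{1-1/p}\Big(\sum_{i\in C'}|\xi_i|^p\Big)^{1/p}.
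\]
The $L_p$ norm of the right-hand side is at most $k(N/k)^{1/p}\max_{i\in C'}\|\xi_i\|_{L_p}$. Since $(N/k)^{1/p}\le e^{1/4}$, \eqref{eq:bern} bounds this by a constant times $c(\sqrt{D/n}+D/n)$. Finally, $k\le D$ and $c/(\gamma+k/2)\le2/\gamma$.
\end{proof}

\subsubsection{The screening stage}

All screening rounds use the same subset. We may therefore define every $\hat\theta^r$ in advance from independent samples, whether or not round $r$ is reached.

\begin{lem}\label{lem:screen}
Suppose that $\lambda\ge\delta$. There is an event $\mathcal{G}$ with $\Prob(\mathcal{G}^c)\lesssim\delta/\lambda$ on which screening needs $\lesssim T\delta/\lambda$ individuals and returns a set with $N\lambda\le68$. Moreover, $\E[(\lambda-\lambda_C)\I(\mathcal{G})]\lesssim\delta$.
\end{lem}

\begin{proof}
We have $k_0\ge2$, $\Gamma/2\le k_0\le2\Gamma$, and $n_r\ge T(\Gamma\delta)^2\ge d$. Let $F_r:=\max_S|u(\hat\theta^r,S)-u(S)|$. Apply Lemma \ref{lem:block} with $C=[K]$ and $k=k'=k_0$, so that $D\lesssim\Gamma L\le d$. The sum of $|\xi_i|$ over any $S$ is at most $\max\{1,|S|/k_0\}$ times the sum of the $k_0$ largest values of $|\xi_i|$. Hence $F_r\le4\mathcal{E}$, and
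\[
\E F_r^4\lesssim\delta^4(T/n_r)^2\le\delta\ell_r^3.
\]
Let $r^*$ be the first $r$ with $\ell_r\le\lambda/2$. Since $\ell_0\ge\lambda$, we have $\ell_{r^*}>\lambda/4$. Define
\[
\mathcal{G}:=\big\{F_r<\max\{\ell_r,\lambda\}/16\text{ for all }r\le r^*\big\}.
\]
Markov's inequality gives $\Prob(\mathcal{G}^c)\lesssim\sum_{r\le r^*}\delta/\ell_r\lesssim\delta/\lambda$.

On $\mathcal{G}$, screening cannot stop while $\ell_r>2\lambda$, and it stops by round $r^*$. Its last round is therefore one of the at most three rounds with
\begin{equation}\label{eq:round}
\lambda/4<\ell_r\le2\lambda.
\end{equation}
Its total length is $\lesssim T(\delta/\lambda)^{3/2}\le T\delta/\lambda$, and $N\le17/\ell_r\le68/\lambda$.

We claim that, on $\mathcal{G}$, the set $C$ contains every $i$ with $\hat\theta^r_i\ge\lambda/2$, where $r$ is the last round. Otherwise $N<K$, so $N\ge16/\ell_r\ge\gamma$, and all entries of $\hat\theta^r$ in $C$ are at least $\lambda/2$. Then $u(\hat\theta^r,C)\ge\lambda/4$, whereas $u(C)\le1/N\le\lambda/8$. This contradicts $F_r<\lambda/8$.

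Put $\rho=(\delta/\lambda)^{1/2}\le1$ and $S^*=\{i:\theta_i\ge\lambda\}$. For a fixed $r$ satisfying \eqref{eq:round}, the relations $T=d/(\gamma\delta)^2$ and $d\ge\Gamma$ give $1/n_r\lesssim\rho\gamma^2\lambda^2/\Gamma$. Since $c_{k_0}\le3\Gamma/\gamma$ and $\gamma\lambda\le1$,
\[
\frac{c_{k_0}^2}{k_0n_r}\lesssim\rho\lambda^2,\qquad\frac{c_{k_0}}{n_r}\lesssim\rho\lambda.
\]
For $i\in S^*$, \eqref{eq:bern} now gives $\|\hat\theta_i^r-\theta_i\|_{L_4}\lesssim\rho^{1/2}\theta_i$. Thus $\Prob(\hat\theta_i^r<\lambda/2)\lesssim\rho^2$. Summing over the rounds in \eqref{eq:round}, we get $\Prob(\mathcal{G},\,i\notin C)\lesssim\delta/\lambda$. By Lemma \ref{lem:sets}(i), $u(S^*)=\lambda$, and comparison with $S^*\cap C$ shows that
\[
\lambda-\lambda_C\le\frac{\sum_{i\in S^*}\theta_i\,\I(i\notin C)}{\gamma+|S^*|}.
\]
Multiplying by $\I(\mathcal{G})$ and taking expectations proves the last assertion.
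\end{proof}

\subsubsection{The selection stage}

\begin{lem}\label{lem:select}
For every $C$ with $N\ge2$ elements, the expected sum of $\lambda_{C,\bar k}-u(S_t)$ over at most $T$ steps of Algorithm \ref{alg:select} is $\lesssim T\delta$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:sums}
\sum_kD_k\lesssim d,\qquad\sum_k\pi_k\sqrt{D_k}\lesssim\sqrt d.
\end{equation}
Since $\ln(eK)\le(2+\ln\Gamma)L\le2\sqrt\Gamma L$, we have $\pi_2^2D_2\lesssim\Gamma L$. This settles the case $\bar k=2$, so let $\bar k>2$. If $N\le\nu$, then $D_{\bar k}\le2N\le2\min\{K,\nu\}$. If $N>\nu$, then $\nu^2/N\le\bar k<2\nu^2/N$, and
\[
D_{\bar k}\le2\nu\cdot\frac\nu N\ln\frac{2eN^2}{\nu^2}\lesssim\nu=\min\{K,\nu\}.
\]
In both cases, $D_{\bar k/2^j}\le2^{-j}(1+j)D_{\bar k}$ implies \eqref{eq:sums}.

For a completed block of class $k$ and length $n$, let $\mathcal{E}_{k,n}$ be the error in Lemma \ref{lem:block}. It bounds $|u(\hat\theta,S)-u(S)|$ for all $S\in\mathcal{S}_k$. Define
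\[
\Xi:=\sum_{\text{completed blocks }(k,n)}\pi_k^4\,\big(\mathcal{E}_{k,n}-b_k(n)\big)_+.
\]
The subset of a block, and whether the block will be completed, are known when it starts. Also, $n\ge D_k$. Conditionally on the past, Lemma \ref{lem:block} and the inequality $(x-b)_+\le x^4/b^3$ bound the expected contribution of the block by a constant times
\[
\frac{\pi_k}{\gamma}\sqrt{\frac{D_k}{T}}\left(\frac nT\right)^{1/4}.
\]
The possible lengths in class $k$ are $2^j\lceil D_k\rceil\le T$, and each occurs at most once. Therefore \eqref{eq:sums} gives $\E\,\Xi\lesssim\delta$. We now bound the loss in three parts.

\emph{Initial blocks.} They have total length $\lesssim d$, and each step loses at most $1/\Gamma$. Since $d=\gamma^2\delta^2T$ and $\Gamma\delta\le1$, we have $d/\Gamma\le T\delta$.

\emph{Later blocks.} The class containing a maximizer for $\lambda_{C,\bar k}$ always has index at least $\lambda_{C,\bar k}-\Xi$. So does the selected class $k$. Write $n=n^{(k)}$. If a new block is started with $S$, then $u(\hat\theta^{(k)},S)\ge I_k-3b_k(n)$. Consequently,
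\[
\lambda_{C,\bar k}-u(S)\le4b_k(n)+2\Xi.
\]
This block lasts at most $2n$ steps. Summing the geometric series in $n\le T$, the total loss of these blocks is $\lesssim T\Xi+\gamma^{-1}\sum_k\pi_k\sqrt{D_kT}\lesssim T\Xi+T\delta$.

\emph{The final singleton.} If the algorithm commits to $\{i\}$, then for all $j\in C\setminus\{i\}$,
\[
u(\{i,j\})-u(\{i\})\le2\big(\mathcal{E}_{2,n}-b_2(n)\big)\le2\Xi/\Gamma.
\]
By Lemma \ref{lem:sets}(iii), each remaining step loses at most $4\Xi$.

Adding the three parts and taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\lambda<\delta$, the sum in \eqref{eq:reg} is at most $T\delta$. Let $\lambda\ge\delta$. Each step loses at most $\lambda$. By Lemma \ref{lem:screen}, the event $\mathcal{G}^c$ and the screening steps on $\mathcal{G}$ together contribute $\lesssim T\delta$. For the remaining steps on $\mathcal{G}$, write
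\[
\lambda-u(S_t)=(\lambda-\lambda_C)+(\lambda_C-\lambda_{C,\bar k})+(\lambda_{C,\bar k}-u(S_t)).
\]
All three terms are nonnegative. The first and third contribute $\lesssim T\delta$ by Lemmas \ref{lem:screen} and \ref{lem:select}. The second vanishes if $\bar k\ge N$. Otherwise, $\bar k\ge\nu^2/N$ and $\nu<N\le K$. Then $d\ge\nu$, so $\delta\ge\gamma^{-1}\sqrt{\nu/T}=\gamma/\nu^2$. Lemma \ref{lem:sets}(ii) gives
\[
\lambda_C-\lambda_{C,\bar k}\le\gamma\lambda N/\nu^2\le68\,\delta.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound}\label{app:lower}

\subsubsection{Honesty and information of one mechanism}

Consider an $\epsilon$-LDP mechanism $g$ with output $z=(y,w)$, and let $P_\theta$ be its output distribution. Define
\[
f(z):=\min_xg(z|x),\qquad f_y:=\sum_wf(y,w),\qquad\alpha:=\frac1\gamma\Big(1-\sum_yf_y\Big).
\]
Thus $1-\gamma\alpha$ is the Doeblin coefficient of $g$. Let $p_x:=\Prob(Y=x\mid X=x)$.

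\begin{lem}\label{lem:gap}
We have $0\le\alpha\le1/\Gamma$. For all $\theta,\theta'\in\Delta$,
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_\theta\|P_{\theta'})\le\gamma^2\alpha\|\theta-\theta'\|_1^2.
\end{equation}
Moreover, with $\lambda=\lambda(\theta)$,
\begin{multline}\label{eq:gap}
\Gamma\lambda-\Prob_\theta(Y=X)\ge\sum_x\Big[\Gamma(\lambda-\theta_x)_+\min\{f_x,\alpha\}\\
+\Gamma(\theta_x-\lambda)_+(\alpha-f_x)_++(\Gamma\lambda-\theta_x)(f_x-\alpha)_+\Big],
\end{multline}
and all terms on the right-hand side are nonnegative.
\end{lem}

\begin{proof}
Outputs with $f(z)=0$ never occur and can be discarded. By privacy, $g(z|x)=f(z)(1+\gamma a_x(z))$ with $0\le a_x(z)\le1$. Summing over $z$ gives
\[
\sum_zf(z)a_x(z)=\alpha\quad\text{for every }x.
\]
In particular, $0\le\alpha\le1-\gamma\alpha$. We bound the KL divergence by the $\chi^2$ divergence and use $P_{\theta'}(z)\ge f(z)$:
\[
\mathrm{KL}(P_\theta\|P_{\theta'})\le\gamma^2\sum_zf(z)\Big(\sum_x(\theta_x-\theta'_x)a_x(z)\Big)^2.
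\]
By the Cauchy--Schwarz inequality, the square is at most $\|\theta-\theta'\|_1\sum_x|\theta_x-\theta'_x|a_x(z)$. This proves \eqref{eq:kl}.

The same representation gives $p_x\le f_x+\gamma\min\{f_x,\alpha\}$. By Lemma \ref{lem:sets}(i),
\[
\Gamma\lambda=\Gamma\lambda\Big(\sum_xf_x+\gamma\alpha\Big)=\sum_x\big[\Gamma\lambda f_x+\Gamma\alpha(\theta_x-\lambda)_+\big].
\]
Subtract $\sum_x\theta_x(f_x+\gamma\min\{f_x,\alpha\})$, and substitute $f_x=\min\{f_x,\alpha\}+(f_x-\alpha)_+$ and $\alpha=\min\{f_x,\alpha\}+(\alpha-f_x)_+$. The result is the right-hand side of \eqref{eq:gap}. Its last term is nonnegative because $\theta_x=\Gamma u(\{x\})\le\Gamma\lambda$.
\end{proof}

Below, a subscript $t$ indicates that a quantity is computed for $g_t$. Transcripts always include the seed of the aggregator. We write $R^*:=\sup_\theta R_T(\theta)$ for the protocol under consideration.

\subsubsection{Many categories near the threshold}

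\begin{lem}\label{lem:assouad}
For every integer $1\le m\le K-1$, with $M:=\Gamma+m$,
\[
R^*\ge\frac{\Gamma mT\eta}{4M^2},\qquad\text{where }\eta:=\min\left\{\frac12,\ \frac{\gamma}{m+1},\ \frac{M^{3/2}}{24\gamma\sqrt T}\right\}.
\]
\end{lem}

\begin{proof}
\emph{The distributions.} For $v\in\{-1,1\}^m$, let $m_+$ be the number of positive entries. Let $\theta^v$ be proportional to the weights
\[
w_j=1+v_j\eta\quad(j\le m),\qquad w_{m+1}=\Gamma-\eta m_+,\qquad w_x=0\quad(x>m+1).
\]
Their sum is $M_v=M-\eta(m-m_+)\in[M/2,M]$. We have $w_{m+1}\ge1+\eta$ and $\sum_x(w_x-1)_+=\gamma$. The equation in Lemma \ref{lem:sets}(i) has a unique solution $\lambda$, so $\lambda(\theta^v)=1/M_v\ge1/M$. If $v$ and $v'$ differ in one entry, their weights differ by $3\eta$ in $\ell_1$ norm. Hence $\|\theta^v-\theta^{v'}\|_1\le12\eta/M$.

\emph{The loss in one step.} Apply \eqref{eq:gap} to $\theta^v$. For $x\le m+1$, we have $\Gamma\lambda-\theta^v_x\ge\eta\lambda m_+$. For $x>m+1$, the whole summand equals $\Gamma\lambda f_x\ge\eta\lambda m_+f_x$. The last terms for $x\le m+1$ and the summands for $x>m+1$ thus total at least
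\[
\eta\lambda m_+\Big[\sum_{x\le m+1}(f_x-\alpha)_++\sum_{x>m+1}f_x\Big]\ge\eta\lambda m_+(1-M\alpha)_+\ge\Gamma\eta\lambda m_+(\bar\alpha-\alpha),
\]
where $\bar\alpha:=\max\{\alpha,1/M\}$. Add the first two terms for $j\le m$, and put $\psi_j:=\min\{f_j,\alpha\}/\bar\alpha\in[0,1]$. We obtain
\begin{equation}\label{eq:step}
\Gamma\lambda(\theta^v)-\Prob_{\theta^v}(Y=X)\ge\frac{\Gamma\eta}{M}\,\bar\alpha\sum_{j=1}^m\big[\psi_j\I(v_j=-1)+(1-\psi_j)\I(v_j=1)\big].
\end{equation}
Both the loss in \eqref{eq:step} and the information in \eqref{eq:kl} are controlled by $\bar\alpha$, so we use it to measure time.

\emph{The change of time.} Let $A=T/M$, and let $\tau$ be the first $t$ with $\sum_{s\le t}\bar\alpha_s\ge A$. Then $\tau\le T$. Put $\omega_t=\bar\alpha_t$ for $t<\tau$, and $\omega_\tau=A-\sum_{t<\tau}\bar\alpha_t\le\bar\alpha_\tau$. Define
\[
\Psi_j:=A^{-1}\sum_{t\le\tau}\omega_t\psi_{j,t}\in[0,1].
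\]
By \eqref{eq:step},
\begin{equation}\label{eq:sumstep}
R_T(\theta^v)\ge\frac{\Gamma\eta A}{M}\sum_{j=1}^m\E_{\theta^v}\big[\Psi_j\I(v_j=-1)+(1-\Psi_j)\I(v_j=1)\big].
\end{equation}
Each $\Psi_j$ is a function of the transcript in which all outputs from time $\tau$ onward are erased. The event $\{t<\tau\}$ is known before output $t$ is drawn. By the chain rule and \eqref{eq:kl}, the KL divergence between the laws of this transcript under neighboring $v,v'$ is at most $\gamma^2A(12\eta/M)^2\le1/4$.

By Pinsker's inequality, flipping $v_j$ changes the expectation of $\Psi_j$ by at most $1/2$. Averaged over $v$, each of the $m$ expectations in \eqref{eq:sumstep} is therefore at least $1/4$.
\end{proof}

\subsubsection{A few hidden categories}

\begin{lem}\label{lem:fano}
Let $\gamma\le K$. Then at least one of the following holds:
\[
R^*\gtrsim\min\left\{T,\ \frac\Gamma\gamma\sqrt{\Gamma LT}\right\},\qquad\text{or}\qquad\nu\gtrsim\Gamma L.
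\]
\end{lem}

\begin{proof}
Put $s=\max\{1,\lfloor\gamma/2\rfloor\}$ and $Q=\lfloor K/s\rfloor$. Then $\gamma<4s$, $\Gamma/5\le s\le\Gamma$, $Q\ge2$, and $sQ\ge K/2$. Define
\[
\zeta:=\frac12\ln\frac{4+Q}{5}\gtrsim L,\qquad\beta:=\min\left\{\frac1s,\ \frac{1}{20\gamma}\sqrt{\frac{\Gamma\zeta}{T}}\right\},\qquad\beta_0:=\frac{1-s\beta}{sQ}\le\frac2K.
\]
Divide $[sQ]$ into $s$ groups of size $Q$. Draw $V_j$ uniformly from group $j$, independently over $j$. Let $\theta^V$ give probability $\beta_0+\beta$ to each $V_j$, and $\beta_0$ to the other elements of $[sQ]$. Put $G:=\Gamma s/(\gamma+s)\ge s/2$. The subset $\{V_1,\dots,V_s\}$ shows that $\Gamma\lambda(\theta^V)\ge G(\beta_0+\beta)$.

The bound $\Prob(Y=X)\le\Gamma\lambda$, applied to the uniform distribution on $[sQ]$, gives for every mechanism
\begin{equation}\label{eq:sump}
\frac1Q\sum_{x\le sQ}p_x\le\frac{\Gamma s}{\gamma+sQ}\le\frac{5G}{4+Q}=e^{-2\zeta}G.
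\end{equation}
Let $\mathcal{H}_t$ be the transcript before time $t$. Changing $V_j$ changes $\theta^V$ by at most $2\beta$ in $\ell_1$ norm. Independence of the $V_j$, convexity of the KL divergence, and \eqref{eq:kl} with $\alpha\le1/\Gamma$ bound the mutual information:
\[
I(V_j;\mathcal{H}_t)\le I(V_j;\mathcal{H}_t\mid V_{-j})\le4T\gamma^2\beta^2/\Gamma\le\zeta/100.
\]
We use the variational inequality $\E_PF\le\mathrm{KL}(P\|P')+\ln\E_{P'}e^F$. Take for $P$ the joint law of $(V_j,\mathcal{H}_t)$, for $P'$ the product of its marginals, and $F=\zeta p_{V_j,t}$. Since $e^{\zeta p}\le1+\zeta e^{\zeta}p$ for $p\in[0,1]$,
\[
\E\,p_{V_j,t}\le\frac1{100}+\frac{e^{\zeta}}{Q}\,\E\sum_{x\in\text{group }j}p_{x,t}.
\]
Summing over $j$ and using \eqref{eq:sump}, we get $\sum_j\E\,p_{V_j,t}\le(0.02+\sqrt{5/6})G\le0.94\,G$. The first inequality in \eqref{eq:sump} also gives $\sum_{x\le sQ}p_x\le\Gamma=G(1+\gamma/s)$. Hence
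\[
R^*\ge T\big[G(\beta_0+\beta)-\Gamma\beta_0-0.94\,G\beta\big]=TG\,(0.06\,\beta-\gamma\beta_0/s).
\]
If $\gamma\beta_0/s\le0.03\,\beta$, then $R^*\gtrsim T\Gamma\beta$, which gives the first alternative.

Otherwise $\beta_0>0$, so $\beta$ equals the second entry of its minimum, and $\beta\lesssim\gamma/(\Gamma K)$. It follows that $\nu^5=\gamma^4T\gtrsim\Gamma^3K^2$. Since $K/\Gamma\ge2/3$, we obtain $\nu\gtrsim\Gamma(K/\Gamma)^{2/5}\gtrsim\Gamma L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\mu=\min\{K,\nu\}$, and note that $K\gtrsim\Gamma L\ge\Gamma$. We first show that
\begin{equation}\label{eq:mu}
\nu\gtrsim\Gamma\quad\Longrightarrow\quad R^*\gtrsim\frac\Gamma\gamma\sqrt{\mu T}.
\end{equation}
Take $m=\min\{K-1,\lceil\nu\rceil\}$ in Lemma \ref{lem:assouad}. Then $m\asymp M\asymp\mu$. Since $\gamma\sqrt T=\nu^{5/2}/\gamma$,
\[
\frac{M^{3/2}}{\gamma\sqrt T}\asymp\frac{\gamma\mu^{3/2}}{\nu^{5/2}}\le\frac\gamma\mu\lesssim\min\left\{\frac12,\ \frac\gamma{m+1}\right\}.
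\]
Thus $\eta\asymp\mu^{3/2}/(\gamma\sqrt T)$, and \eqref{eq:mu} follows.

If the second alternative of Lemma \ref{lem:fano} holds, then $d\asymp\mu$, and \eqref{eq:mu} proves the theorem. Suppose that the first holds. If $\mu\le\Gamma L$, then $d\le2\Gamma L$, and that alternative proves the theorem. If $\mu>\Gamma L$, then $\nu>\Gamma$ and $d\le2\mu$, so \eqref{eq:mu} applies again.
\end{proof}

\subsection{Proof for the regret at a fixed distribution}\label{app:fixed}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Constants in this proof may depend on $K$, $\epsilon$, and $\theta$. The equation in Lemma \ref{lem:sets}(i) shows that $\theta_{(2)}<\lambda$ if and only if $\theta_{(1)}>\Gamma\theta_{(2)}$, since either condition forces $\lambda=\theta_{(1)}/\Gamma$. In case (i), therefore, some set with at least two elements is optimal. In case (ii), the only optimal set is a singleton. Let $\sigma$ be the smallest positive value of $\lambda-u(S)$.

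There are infinitely many informative times, because the threshold for a singleton grows with $t$ while $n$ stays fixed. Put $\xi_n:=\|\hat\theta_n-\theta\|_\infty$, which bounds $|u(\hat\theta_n,S)-u(S)|$ for all $S$. Proposition \ref{prop:hrrr} and the Azuma--Hoeffding inequality give
\begin{equation}\label{eq:azuma}
\Prob(\xi_n\ge x)\le2K\exp\left(-\frac{nx^2}{2\Lambda^2}\right).
\end{equation}
The event $\mathcal{B}_t:=\{\xi_n>\Lambda\sqrt{6\ln t/n}\text{ for some }n<t\}$ thus has probability at most $2K/t^2$.

Suppose that a singleton is used at time $t$ outside $\mathcal{B}_t$. It is then strictly better than every set with at least two elements, so it is optimal by Lemma \ref{lem:sets}(iii). Hence singletons contribute a bounded amount to \eqref{eq:reg}. Each estimate $\hat\theta_n$ is used for only one informative time. By \eqref{eq:azuma}, the informative times with $\xi_n\ge\sigma/4$ also contribute a bounded amount. It remains to consider the informative times with $\xi_n<\sigma/4$.

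(i) At these times the selected set is optimal, so the regret is bounded. In this case a singleton is used at time $t$ only on $\mathcal{B}_t$. The probability that fewer than $T/2$ of the first $T$ times are informative is therefore at most $\sum_{t>T/2}2K/t^2=\mathcal{O}(1/T)$, and the estimation error is always bounded. On the complementary event, the error is at most $2/T$ times the norm of $\sum_{t\le T,\,|S_t|\ge2}(Z^{(t)}-\theta)$, where $Z^{(t)}$ is the vector \eqref{eq:Z} at time $t$. This martingale has second moment at most $K\Lambda^2T$. The mean squared error is thus $\mathcal{O}(1/T)$.

(ii) At these times the estimated advantage of the best singleton exceeds $\sigma/2$. The time can be informative only if $n\le96\Lambda^2\sigma^{-2}\ln T$. Hence the regret is $\mathcal{O}(\ln T)$.

(iii) Relabel so that $\theta_1=\theta_{(1)}$, and put $q_t:=1-g_t(1|1)$. Here $\Gamma\lambda=\theta_1$. Since $g_t(y|y)\le\Gamma g_t(y|1)$, the loss at time $t$ is
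\[
\theta_1q_t-\sum_{y\ne1}\theta_yg_t(y|y)\ge(\theta_1-\Gamma\theta_{(2)})\,q_t.
\]
Let $\theta'$ be the point mass at category $2$. Under $\theta'$, the loss is $1-g_t(2|2)\ge g_t(1|2)\ge(1-q_t)/\Gamma$. Furthermore, $\gamma\alpha_t\le\max_x(1-g_t(1|x))\le\Gamma q_t$. By \eqref{eq:kl} and the chain rule, the KL divergence of the transcript law under $\theta$ from that under $\theta'$ is at most $4\gamma\Gamma\,\E_\theta\sum_tq_t\le C_1R_T(\theta)$.

Apply the Bretagnolle--Huber inequality $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ to $A=\{\sum_{t\le T}q_t\ge T/2\}$. For some $C_2>0$, this gives
\[
R_T(\theta)+R_T(\theta')\ge C_2Te^{-C_1R_T(\theta)}.
\]
Since $R_T(\theta')=\mathcal{O}(T^a)$, we conclude that $\liminf_TR_T(\theta)/\ln T>0$.
\end{proof}

\end{document}
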